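# Self-tuning of uncoupled least squares schemes in multivariate stochastic approximation

Claude

*Autonomous unpublished manuscript*

(regression/adaptive gains/omitted variables/Lyapunov equation)

**ABSTRACT** In the model $y=M(x)+\epsilon$, each of $d$ controllers sets one coordinate of $x$ and sees the same coordinate of $y$. Each ignores the others, fits a line by least squares with the slope truncated to a positive interval, and moves to the zero of that line. Suppose that $M$ is Lipschitz and points away from its root, that its Jacobian there is symmetric and positive definite, and that the errors are independent and identically distributed with nonsingular covariance. We prove that, if the truncation intervals are wide enough, the fitted slopes converge with probability 1 to nonrandom limits. The limits need not be the true slopes. With them, however, the one-dimensional formulas of Lai and Robbins for the asymptotic variance and the logarithmic cost are exact in every coordinate. The scheme converges at the rate $n^{-1/2}$, which the true slopes may fail to give. In every dimension its asymptotic cost, measured by the quadratic form of the Jacobian, is at most $1+\sqrt2$ times that of the best stable constant diagonal gain.

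Suppose that $\epsilon_1,\epsilon_2,\dots$ are independent, identically distributed vectors in $\mathbb R^d$ with mean 0 and positive definite covariance matrix $S$, and put $\sigma_i^2=S_{ii}$. The initial level $x_1$ is independent of them, and $\mathfrak F_n$ is the σ-field generated by $x_1,\epsilon_1,\dots,\epsilon_n$. At the level $x_n\in\mathbb R^d$ one observes

$$y_n=M(x_n)+\epsilon_n. \qquad [1]$$

We assume throughout that

$$M(\theta)=0\ \text{ and } M \text{ is differentiable at }\theta,\text{ with Jacobian } H, \qquad [2]$$

$$(x-\theta)^TM(x)>0\quad\text{for } x\ne\theta, \qquad [3]$$

$$M \text{ is Lipschitz on } \mathbb R^d. \qquad [4]$$

These conditions hold, with $H$ symmetric, when $M$ is the Lipschitz gradient of a convex function with a positive definite Hessian at its minimum.

For a vector $b$ of positive gains write $a_i=1/b_i$, $A=\operatorname{diag}(a_i)$, and $F=AH-\tfrac12I$. The Robbins–Monro scheme with these gains is

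$$x_{n+1}=x_n-Ay_n/n. \qquad [5]$$

Call $b$ (or $a$) *stable* if all eigenvalues of $F$ have positive real part. In that case $\sqrt n(x_n-\theta)$ is asymptotically normal, and its limiting covariance $\Sigma=\Sigma(b)$ is the unique solution of

$$F\Sigma+\Sigma F^T=ASA. \qquad [6]$$

For symmetric positive definite $H$, stability means that

$$2A-H^{-1}>0,\quad\text{or equivalently}\quad \operatorname{diag}(b_i)<2H, \qquad [7]$$

in the ordering of symmetric matrices.

When $d=1$ and $H=\beta$, this is the condition $b<2\beta$, and $\Sigma(b)$ takes its least value $\sigma^2/\beta^2$ at $b=\beta$. Lai and Robbins (ref. 1) showed that a long string of random gains staying below $2\beta$ by a fixed margin forces $x_n-\theta$ down to the order $(n^{-1}\log\log n)^{1/2}$. They proposed the truncated least squares slope as the gain. In refs. 2–4 they proved, under suitable conditions, that this slope is consistent, that the variance $\sigma^2/\beta^2$ is attained, and that the cost $\sum_1^n(x_t-\theta)^2$ is asymptotic to $(\sigma^2/\beta^2)\log n$.

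For $d>1$, Wei (ref. 5) obtained an efficient scheme by estimating the whole Jacobian from designed perturbations. Averaging (ref. 6) estimates $\theta$ efficiently without the Jacobian, but the cost of its levels grows like a power of $n$. Some online methods have logarithmic or nearly logarithmic regret without knowledge of the curvature (refs. 7 and 8); their guarantees are upper bounds rather than limit laws.

We ask what happens when the one-dimensional rule is simply run in every coordinate at once. Fix $0<l_i\le u_i<\infty$ and let $T_i(z)=\min\{u_i,\max(l_i,z)\}$. With bars denoting averages over the first $n$ stages, put

$$Q_{ni}=\sum_{t=1}^n(x_{ti}-\bar x_{ni})^2,\qquad b_{ni}=T_i\Big(Q_{ni}^{-1}\sum_{t=1}^n(x_{ti}-\bar x_{ni})y_{ti}\Big), \qquad [8]$$

with $b_{ni}=l_i$ if $Q_{ni}=0$. The *uncoupled scheme* is

$$x_{n+1,i}=\bar x_{ni}-\bar y_{ni}/b_{ni},\qquad i=1,\dots,d. \qquad [9]$$

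In each coordinate this is the rule of Anderson and Taylor (ref. 9), with the slope truncated as in refs. 1 and 4. For constant gains it coincides with [5]. It needs no communication and only $O(d)$ operations per step.

**THEOREM 1.** *For the scheme* [9], $x_n\to\theta$ *a.s. (almost surely). If the vector $l$ of lower bounds is stable, then $\sum_1^n|x_t-\theta|^2=O(\log n)$ a.s.*

The behavior of the gains is harder to foresee. Every regression in [8] omits variables that are correlated with the retained one and are of the same order. Under constant stable gains, the population slope of $y_i$ on $x_i$ is $(H\Sigma)_{ii}/\Sigma_{ii}$. By the diagonal entries of [6], these slopes reproduce the gains exactly when

$$\Sigma_{ii}(b)=\sigma_i^2/b_i^2,\qquad i=1,\dots,d. \qquad [10]$$

Åström and Wittenmark (ref. 10) observed that a limit of misspecified least squares estimates, if one exists, can yield a good regulator. Learning by agents who ignore one another has also been studied in pricing (ref. 11). The next two theorems show that in the present problem, for symmetric $H$, there is just one candidate limit and the scheme reaches it.

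**THEOREM 2.** *Let $H$ be symmetric and positive definite, with least eigenvalue $\lambda$.*

*(a) Eq.* [10] *has exactly one stable solution $b^\circ$, and $\lambda\sigma_i/(\operatorname{tr}S)^{1/2}\le b_i^\circ<2H_{ii}$.*

*(b) If $l$ is stable, there is exactly one stable $b^*$ such that*

$$b_i^*=T_i\big(\sigma_i/\Sigma_{ii}(b^*)^{1/2}\big),\qquad i=1,\dots,d. \qquad [11]$$

*If $l_i\le b_i^\circ\le u_i$ for all $i$, then $l$ is stable and $b^*=b^\circ$.*

*(c) For every stable $b$,*

$$\operatorname{tr}H\Sigma(b^\circ)\le(1+\sqrt2)\operatorname{tr}H\Sigma(b). \qquad [12]$$

**THEOREM 3.** *Let $H$ be symmetric, with $\operatorname{diag}(l_i)<2H$. Then, for the scheme* [9], $b_n\to b^*$ *a.s. Moreover,*

$$\frac1{\log n}\sum_{t=1}^n(x_t-\theta)(x_t-\theta)^T\to\Sigma(b^*)\ \text{ a.s.}, \qquad [13]$$

$$\sqrt n(x_n-\theta)\to N(0,\Sigma(b^*))\ \text{ in distribution}, \qquad [14]$$

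$$x_n-\theta=O\big((n^{-1}\log\log n)^{1/2}\big)\ \text{ a.s.} \qquad [15]$$

The condition on $l$ says only that at least one of the permitted gain vectors is stable. Since $s_{ni}^2=n^{-1}\sum_1^ny_{ti}^2\to\sigma_i^2$ a.s., Theorems 2 and 3 give

**COROLLARY.** *Let $H$ be symmetric and positive definite, and let $l_i\le b_i^\circ\le u_i$ for all $i$. Then in each coordinate*

$$\frac{\sqrt n\,b_{ni}(x_{ni}-\theta_i)}{s_{ni}}\to N(0,1)\ \text{ in distribution},\qquad \frac{b_{ni}^2\sum_1^n(x_{ti}-\theta_i)^2}{s_{ni}^2\log n}\to1\ \text{ a.s.} \qquad [16]$$

Thus the confidence interval and the cost that each controller computes from its false model are asymptotically correct. If $M=\nabla f$, then [13] shows that $\sum_1^n\{f(x_t)-f(\theta)\}\sim\frac12\operatorname{tr}H\Sigma(b^\circ)\log n$. Inequality [12] compares this with the best choice of stable gains in [5], made with knowledge of $H$ and $S$.

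For an example take $d=2$, a linear $M$, standard normal errors, $H_{11}=H_{22}=1$, and $H_{12}=H_{21}=\rho\in(0,1)$. Solving [10] gives

$$b_1^\circ=b_2^\circ=\tfrac12\big(3-\sqrt{1+8\rho^2}\,\big).$$

Suppose instead that the controllers are told their true slopes and use $b=(1,1)$. Then $x_{n1}-x_{n2}$ is a scalar Robbins–Monro process with slope $1-\rho$ and gain 1. For $\rho>\frac12$ it converges only at the rate $n^{-(1-\rho)}$, and the cost has order $n^{2\rho-1}$. Here the bias of least squares is what keeps the cost logarithmic.

In the proofs we take $\theta=0$ and write $a_{ni}=1/b_{ni}$ and $A_n=\operatorname{diag}(a_{ni})$. Order relations hold a.s., and $C$ denotes a finite constant that may depend on the sample point. The strong law, the law of the iterated logarithm, and the convergence of $\sum t^{-2/3}\epsilon_t$ give, respectively,

$$\sum_{t\le n}\frac{\epsilon_t\epsilon_t^T}{t}=(S+o(1))\log n,\qquad n|\bar\epsilon_n|^2=O(\log\log n),\qquad \sum_{t>n}\frac{\epsilon_t}{t}=O(n^{-1/3}). \qquad [17]$$

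For $\mathfrak F_t$-measurable vectors $v_t$, the local strong law for martingales (ref. 12, lemma 2) gives

$$\sum_{t<n}v_t\epsilon_{t+1}^T=o\Big(\sum_{t<n}|v_t|^2\Big)+O(1). \qquad [18]$$

We also use Hardy's inequality $\sum_1^n|\bar v_t|^2\le4\sum_1^n|v_t|^2$ and *Lyapunov's criterion*: if $X\ge0$ and $FX+XF^T>0$, then every eigenvalue of $F$ has positive real part. The criterion follows by testing against a left eigenvector.

The first lemma describes a single controller and holds for arbitrary responses. It is a constrained relative of the recursion for least squares quadratic forms in ref. 12.

**LEMMA 1.** *Fix a coordinate and omit its index. Let $G_n$ be the maximum of*

$$\Phi_n(\phi)=\sum_{t\le n}\{2\phi(x_t)y_t-\phi(x_t)^2\}$$

*over affine functions $\phi$ with slope in $[l,u]$. Let $w_t=(Q_t-Q_{t-1})/Q_t$, with $w_t=0$ if $Q_t=0$. Then $G_n$ is nondecreasing, and*

$$0\le G_n-\sum_{t\le n}y_t^2/t\le\sum_{t\le n}w_ty_t^2, \qquad [19]$$

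$$b_n=T\big(\{(G_n-n\bar y_n^2)^+/Q_n\}^{1/2}\big)\quad\text{if }Q_n>0. \qquad [20]$$

*In particular, $b_n>l$ implies $G_n\ge n\bar y_n^2+l^2Q_n$.*

*Proof:* The maximum is attained at $\phi_n(x)=\bar y_n+b_n(x-\bar x_n)$, which vanishes at $x_{n+1}$. If $\phi_n+\psi$ is admissible, first-order optimality gives $\Phi_n(\phi_n+\psi)\le G_n-\sum_{t\le n}\psi(x_t)^2$, with equality for constant $\psi$. Hence

$$\Phi_{n+1}(\phi_n+\psi)\le G_n+2\psi(x_{n+1})y_{n+1}-\sum_{t\le n+1}\psi(x_t)^2,$$

again with equality for constant $\psi$. Maximizing over constants, and then over all affine $\psi$, we find (with $0/0=0$)

$$\frac{y_{n+1}^2}{n+1}\le G_{n+1}-G_n\le y_{n+1}^2\Big\{\frac1{n+1}+\frac{(x_{n+1}-\bar x_{n+1})^2}{Q_{n+1}}\Big\}.$$

This proves [19], because $G_1=y_1^2$ and

$$Q_{n+1}-Q_n=\frac{n+1}{n}(x_{n+1}-\bar x_{n+1})^2=\frac n{n+1}a_n^2\bar y_n^2. \qquad [21]$$

If $\hat\beta$ is the untruncated slope, then $(G_n-n\bar y_n^2)/Q_n=2b_n\hat\beta-b_n^2$. This equals $\hat\beta^2$ when $l\le\hat\beta\le u$, exceeds $u^2$ when $\hat\beta>u$, and is less than $l^2$ when $\hat\beta<l$. That proves [20]. ∎

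We next compare [9] with a scheme whose gains are frozen. For any diagonal matrix $A$ put

$$\xi_n=\xi_n(A)=\bar x_n-A\bar y_n,\qquad r_n=(A_n-A)\bar y_n.$$

Direct substitution gives

$$x_{n+1}=\xi_n-r_n,\qquad \xi_{n+1}=\xi_n-\frac{Ay_{n+1}+r_n}{n+1}. \qquad [22]$$

Let $K_n=\sum_1^n|x_t|^2$ and $e_t=|\bar x_t|^2+|\bar y_t|^2$. Since $A_t\bar y_t=\bar x_t-x_{t+1}$, Hardy's inequality yields

$$\sum_{t<n}e_t\le CK_n. \qquad [23]$$

**LEMMA 2.** *Suppose that $x_n\to0$ a.s. Let $F=AH-\frac12I$ and $\Xi=\sum_{t=m}^{n-1}\xi_t\xi_t^T$. Then, uniformly in $1\le m<n$ and in $A$ in any bounded set of diagonal matrices,*

$$F\Xi+\Xi F^T=ASA\log\frac nm+m\xi_m\xi_m^T-n\xi_n\xi_n^T+O\Big(\sum_{t=m}^{n-1}|\xi_t||r_t|\Big)+o(\log n+K_n). \qquad [24]$$

*Proof:* Put $g_t=Ay_{t+1}+r_t$. By [22] and [2],

$$(t+1)\xi_{t+1}\xi_{t+1}^T-t\xi_t\xi_t^T=\xi_t\xi_t^T-g_t\xi_t^T-\xi_tg_t^T+\frac{g_tg_t^T}{t+1},$$

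$$g_t=AH\xi_t+A\epsilon_{t+1}+O(|r_t|)+o(|x_{t+1}|).$$

Sum over $t$. By [23], the terms $o(|x_{t+1}|)$ contribute $o(K_n)+O(1)$. So do the terms $\xi_t\epsilon_{t+1}^TA$, by [18] applied to $\bar x_t$ and to $\bar y_t$. Neither of these sequences involves $A$, so the bound is uniform. Finally, $g_t-A\epsilon_{t+1}\to0$, and [17] gives $\sum g_tg_t^T/(t+1)=ASA\log(n/m)+o(\log n)$. ∎

*Proof of Theorem 1:* By [4] and [9], $|x_{n+1}|\le C(1+n^{-1}\sum_1^n|x_t|)$. Hence $x_n$ and $Q_{ni}$ grow at most polynomially.

Fix a coordinate and let $W_n=\sum_1^nw_t$, so that $W_n=O(1+\log^+Q_{ni})$. Since $w_t$ is $\mathfrak F_{t-1}$-measurable,

$$E\sum_t w_t\epsilon_{ti}^2/(1+W_t)^2\le\sigma_i^2,$$

and therefore $\sum_1^nw_t\epsilon_{ti}^2=O((1+W_n)^2)$. With $R_n=1+\max_{t\le n}|x_t|$, [19] now gives

$$0\le G_{ni}-\sum_{t\le n}y_{ti}^2/t\le CR_n^2(1+\log^+Q_{ni})^2. \qquad [25]$$

In particular, $G_{ni}=O(R_n^2\log^2n)$.

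Use [22] with $A=\operatorname{diag}(1/l_i)$. Then $r_{ni}=0$ unless $b_{ni}>l_i$, and in that case $n\bar y_{ni}^2\le G_{ni}$. Thus $r_n=O(R_nn^{-1/3})$. Put $v_n=\xi_n-A\sum_{t>n}\epsilon_t/t$. From [4], [17], and [22],

$$x_{n+1}=v_n+O(R_nn^{-1/3}),\qquad v_{n+1}=v_n-\frac{AM(v_n)}{n+1}+O(R_nn^{-4/3}).$$

For the norm $\|v\|^2=\sum l_iv_i^2$ we have

$$\Big\|v-\frac{AM(v)}{n+1}\Big\|^2\le(1+Cn^{-2})\|v\|^2-\frac{2v^TM(v)}{n+1}.$$

Let $R_n'=1+\max_{t\le n}\|v_t\|$. The relation for $x_{n+1}$ implies $R_{n+1}\le CR_n'$. The relation for $v_{n+1}$ and [3] then give $R_{n+1}'\le(1+Cn^{-4/3})R_n'$. So $R_n'$ and $R_n$ are bounded, and

$$\|v_{n+1}\|^2\le\|v_n\|^2-\frac{2v_n^TM(v_n)}{n+1}+Cn^{-4/3}.$$

It follows that $\|v_n\|$ converges and $\sum v_n^TM(v_n)/n<\infty$. By [3] and continuity, the limit is 0. Hence $x_n\to0$.

Now let $l$ be stable. If $m$ is the last stage up to $n$ with $b_{mi}>l_i$, then [21] and Lemma 1 give

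$$\sum_{t\le n}r_{ti}^2\le C\sum_{t\le m}\bar y_{ti}^2\le C(Q_{mi}+\bar y_{mi}^2)\le CG_{ni}.$$

If there is no such stage, the sum vanishes. Choose $P>0$ with $F^TP+PF=I$. Multiply [24], with $m=1$, by $P$ and take traces. The boundary term at $n$ is nonpositive, so

$$\sum_{t<n}|\xi_t|^2\le C\log n+C\sum_{t<n}|r_t|^2+o(K_n).$$

By [22], $K_n=O(\log n+\sum_iG_{ni})$. This gives first $Q_{ni}\le K_n=O(\log^2n)$. Inserting that bound in [25], and using [17] and $M(x_n)\to0$, we get

$$G_{ni}=(\sigma_i^2+o(1))\log n. \qquad [26]$$

Therefore $K_n=O(\log n)$. ∎

Symmetry enters through a monotonicity property of [6]. Let $H$ be symmetric and positive definite. For stable $a$, the matrix $V=V(a)=A^{-1}\Sigma A^{-1}$ solves

$$(HA-\tfrac12I)V+V(AH-\tfrac12I)=S. \qquad [27]$$

Multiplying [27] by $H^{-1}$ and [6] by $A^{-1}$ and taking traces, we obtain

$$\operatorname{tr}(2A-H^{-1})V=\operatorname{tr}H^{-1}S,\qquad 2\operatorname{tr}H\Sigma=\sum_i(b_i\Sigma_{ii}+\sigma_i^2/b_i). \qquad [28]$$

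Also $V=\int_0^\infty Z(s)Z(s)^Tds$, where $Z(s)=\exp\{-s(HA-\frac12I)\}S^{1/2}$. For matrix functions write $\langle Y,Z\rangle=\int_0^\infty\operatorname{tr}Y(s)^TZ(s)\,ds$.

**LEMMA 3.** *Let $H$ be symmetric and positive definite. Let $a\ne a'$ be stable, with corresponding functions $Z$ and $Z'$, and put $\Delta=Z-Z'$. Then*

$$2\langle\Delta,AZ-A'Z'\rangle=\langle\Delta,H^{-1}\Delta\rangle, \qquad [29]$$

$$\sum_i(a_i-a_i')\{V_{ii}(a)-V_{ii}(a')\}<0. \qquad [30]$$

*Proof:* We have $d\Delta/ds=\frac12\Delta-H(AZ-A'Z')$, and $\Delta$ vanishes at 0 and at $\infty$. Integrating the derivative of $\operatorname{tr}\Delta^TH^{-1}\Delta$ gives [29]. Since

$$2(AZ-A'Z')=(A+A')\Delta+(A-A')(Z+Z'),$$

the left side of [30] equals $-\langle\Delta,(A+A'-H^{-1})\Delta\rangle$. The matrix $A+A'-H^{-1}$ is positive definite by [7]. Finally, $\Delta$ is not identically zero, because its derivative at 0 is $-H(A-A')S^{1/2}$. ∎

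*Proof of Theorem 2:* Let $\mathcal B=\prod_i[1/u_i,1/l_i]$. For stable $a^*\in\mathcal B$, [11] says that $V_{ii}(a^*)$ can exceed $\sigma_i^2$ only if $a_i^*=1/l_i$, and can be less than $\sigma_i^2$ only if $a_i^*=1/u_i$. Equivalently,

$$\sum_i\{V_{ii}(a^*)-\sigma_i^2\}(a_i-a_i^*)\le0\quad\text{for all }a\in\mathcal B. \qquad [31]$$

Two distinct solutions would contradict [30].

For existence, let $\mathcal B_\delta=\{a\in\mathcal B:2A-H^{-1}\ge\delta I\}$. This set is compact and convex, and for small $\delta>0$ it contains $a^0=(1/l_i)$. Apply Brouwer's theorem to the map that sends $a$ to the projection of $(a_i+V_{ii}(a)-\sigma_i^2)_i$ onto $\mathcal B_\delta$. The fixed point $a^\delta$ satisfies [31] with $\mathcal B_\delta$ in place of $\mathcal B$. Testing at $a^0$ and using [28], we get

$$\operatorname{tr}(2A^0-H^{-1})V(a^\delta)\le\operatorname{tr}H^{-1}S+2\operatorname{tr}A^0S.$$

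So $V(a^\delta)$ stays bounded as $\delta\to0$. A limit point $(a^*,V^*)$ satisfies [27], and $a^*$ is stable by Lyapunov's criterion. It satisfies [31] for all stable $a\in\mathcal B$, and hence for all $a\in\mathcal B$, since stability is an open condition and $\mathcal B$ is convex. This proves the first assertion of (b).

For (a), apply this with $l_i=\lambda\sigma_i/(\operatorname{tr}S)^{1/2}\le\lambda$ and $u_i=2H_{ii}$, and let $\Sigma=\Sigma(b^*)$. By [7], $b_i^*<u_i$. By [11], $b_i^*$ minimizes $c\Sigma_{ii}+\sigma_i^2/c$ over $c\in[l_i,u_i]$, an interval that contains $\lambda$. So [28] gives

$$2\lambda\operatorname{tr}\Sigma\le\lambda\operatorname{tr}\Sigma+\lambda^{-1}\operatorname{tr}S,$$

whence $\sigma_i/\Sigma_{ii}^{1/2}\ge l_i$. The truncation in [11] thus has no effect, and [10] holds. Uniqueness follows from [30], because [10] says that $V_{ii}=\sigma_i^2$. The second assertion of (b) now follows from [7] and uniqueness.

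For (c), let $J=\operatorname{tr}H\Sigma(b^\circ)$, $\mu=\sum a_i\sigma_i^2$, and $\nu=\sum a_iV_{ii}(a)$. By [28], $J=\sum a_i^\circ\sigma_i^2$ and $2\operatorname{tr}H\Sigma(b)=\mu+\nu$. Since $H^{-1}<2A$, [29] with $a'=a^\circ$ gives $\langle Z-Z^\circ,(A-A^\circ)Z^\circ\rangle\le0$. By the Schwarz inequality,

$$J-\mu=\langle Z^\circ,(A^\circ-A)Z^\circ\rangle\le\langle Z,(A^\circ-A)Z^\circ\rangle\le\nu^{1/2}\Big\{\sum_i\frac{\sigma_i^2(a_i^\circ-a_i)^2}{a_i}\Big\}^{1/2}.$$

The sum in braces equals $\operatorname{tr}A^{-1}\Sigma(b^\circ)-2J+\mu$, which is at most $\mu$ because $A^{-1}<2H$. Hence $J\le\mu+\sqrt{\mu\nu}\le\frac12(1+\sqrt2)(\mu+\nu)$. ∎

Two more lemmas are needed for Theorem 3. From now on $l$ is stable. Put $q_{ni}=Q_{ni}/\log n$, which is bounded by Theorem 1. Let $\alpha_i(s)$ be $\sqrt s/\sigma_i$ truncated to $[1/u_i,1/l_i]$, and let $\alpha(q)=(\alpha_i(q_i))_i$. Each $\alpha_i$ is bounded and Lipschitz, and both $\alpha_i(s)$ and $s/\alpha_i(s)^2$ are nondecreasing.

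Eventually $Q_{ni}>0$, for otherwise all $y_{ni}$ would vanish, contrary to [26]. So by [20] and [26],

$$a_{ni}=\alpha_i(q_{ni}/\kappa_{ni}),\qquad \kappa_{ni}=\Big(1+o(1)-\frac{n\bar y_{ni}^2}{\sigma_i^2\log n}\Big)^+,$$

where $\alpha_i(\infty)=1/l_i$. Consequently,

$$-o(1)\le a_{ni}-\alpha_i(q_{ni})\le\frac{Cne_n}{\log n}+o(1). \qquad [32]$$

Theorem 3 of ref. 1 says that a long string of good gains makes the errors small. The next lemma goes in the other direction: because the cost is small, every long string contains a stable value of $\alpha(q_m)$.

**LEMMA 4.** *Almost every sample point has the following property. For each $0<\eta<\frac12$ and all large $n$, there is an $m\in[n^{1-\eta},n]$ such that $\alpha(q_m)$ is stable and $me_m\le C/\eta$.*

*Proof:* Divide $[n^{1-\eta},n]$ into $k$ blocks of equal logarithmic length $\eta k^{-1}\log n$. The constants below do not depend on $k$ or $\eta$. By [23] and Theorem 1, one block has $\sum e_t\le Ck^{-1}\log n$. In its first and last thirds, on the logarithmic scale, we can therefore choose $m$ and $m'$ with $me_m\le C/\eta$ and $m'e_{m'}\le C/\eta$.

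Let $m\le t\le m'$. By [21], $|q_t-q_m|\le C/k$. Apply [24] between $m$ and $t$, once with $A=0$ and once with $A=I$. Since $\xi_t(0)=\bar x_t$ and $\xi_t(I)=\bar x_t-\bar y_t$, this gives $te_t\le(C/k+o(1))\log n$.

Now put $A=\operatorname{diag}\alpha(q_m)$. By [32], $|A_t-A|\le C/k+o(1)$ for $m\le t\le m'$. Thus [24], applied between $m$ and $m'$, reads

$$F\Xi+\Xi F^T=ASA\log(m'/m)+O(k^{-2}\log n)+o(\log n).$$

Here $\log(m'/m)\ge\eta(3k)^{-1}\log n$, and the least eigenvalue of $ASA$ is bounded away from 0. If $k$ is chosen large enough, the right side is positive definite for all large $n$. Lyapunov's criterion completes the proof. ∎

**LEMMA 5.** *Under the assumptions of Theorem 3, $ne_n=o(\log n)$ and $a_n-\alpha(q_n)\to0$ a.s.*

*Proof:* Take $m$ from Lemma 4. Since $Q_{ni}$ is nondecreasing, $q_{ni}\ge(1-\eta)q_{mi}$. So [32] gives $a_{ni}\ge\alpha_i(q_{mi})-C\eta-o(1)$. As $\eta$ is arbitrary, [7] shows that

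$$2A_n-H^{-1}\ge-o(1)I. \qquad [33]$$

Write $\bar y_t=H\bar x_t+\zeta_t$, so that $\zeta_t-\bar\epsilon_t$ is the average of $M(x_s)-Hx_s$ over $s\le t$. By [2] and Theorem 1, $\sum_1^n|M(x_s)-Hx_s|^2=o(\log n)$. Summing the identity

$$(t+1)|\bar\epsilon_{t+1}|^2-t|\bar\epsilon_t|^2=\frac t{t+1}\big(2\bar\epsilon_t^T\epsilon_{t+1}-|\bar\epsilon_t|^2\big)+\frac{|\epsilon_{t+1}|^2}{t+1}$$

and using [17] and [18], we find $\sum_1^n|\bar\epsilon_t|^2\sim\operatorname{tr}S\,\log n$. The inequalities of Hardy and Schwarz then give

$$\sum_{t\le n}|\zeta_t|^2\sim\operatorname{tr}S\,\log n,\qquad n|\zeta_n|^2=o(\log n). \qquad [34]$$

Let $N_t=t\bar x_t^TH\bar x_t$. Because $\bar x_{t+1}=\bar x_t-A_t\bar y_t/(t+1)$,

$$N_{t+1}-N_t=-(H\bar x_t)^T(2A_t-H^{-1})(H\bar x_t)-2\bar x_t^THA_t\zeta_t+O(e_t/t).$$

By [33], this is at most $o(e_t)+C|\bar x_t||\zeta_t|$. Sum from $m$ to $n-1$. On this range $\sum e_t\le C\log n$, while [34] gives $\sum|\zeta_t|^2\le(\eta\operatorname{tr}S+o(1))\log n$. Hence

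$$N_n\le C/\eta+(C\sqrt\eta+o(1))\log n.$$

Thus $N_n=o(\log n)$. With [34] this proves the first assertion, and [32] gives the second. ∎

*Proof of Theorem 3:* We use a Lyapunov function on the time scale $\log\log n$, in the spirit of Ljung's method (ref. 13). Let $q_i^*=\Sigma_{ii}(b^*)$, so that $a^*=\alpha(q^*)$ by [11]. Define

$$L(q)=\sum_i\int_{q_i^*}^{q_i}\frac{\alpha_i(s)-a_i^*}{\alpha_i(s)^2}\,ds.$$

Then $L\ge0$, the gradient of $L$ is Lipschitz, and $L(q)=0$ if and only if $\alpha(q)=a^*$.

We first establish an algebraic fact. Let $a=\alpha(q)\ne a^*$, and suppose that a matrix $X\ge0$ and a number $\tau\ge0$ satisfy

$$\tau+\operatorname{tr}X=1,\qquad FX+XF^T=\tau ASA. \qquad [35]$$

We claim that

$$D(q,X,\tau):=\sum_i\frac{a_i-a_i^*}{a_i^2}\,(X_{ii}-\tau q_i)<0. \qquad [36]$$

If $\tau>0$, then $a$ is stable by Lyapunov's criterion, and $X=\tau AV(a)A$. Since $V_{ii}(a^*)=q_i^*/a_i^{*2}$,

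$$\frac D\tau=\sum_i(a_i-a_i^*)\{V_{ii}(a)-V_{ii}(a^*)\}-\sum_i(a_i-a_i^*)\Big(\frac{q_i}{a_i^2}-\frac{q_i^*}{a_i^{*2}}\Big).$$

The first sum is negative by Lemma 3. The second is nonnegative because $\alpha_i(s)$ and $s/\alpha_i(s)^2$ are both nondecreasing.

If $\tau=0$, put $U=A^{-1}XA^{-1}\ne0$. The computation leading to [28] gives $\operatorname{tr}(2A-H^{-1})U=0$. Hence

$$D=\operatorname{tr}(A-A^*)U=-\tfrac12\operatorname{tr}(2A^*-H^{-1})U<0.$$

This proves [36].

Now fix a sample point outside the exceptional null sets, and let $\delta>0$. By compactness there is a $c>0$ such that $D\le-c$ whenever $|q|\le\sup_{n\ge2}|q_n|$, $L(q)\ge\delta$, $X\ge0$, $\tau\ge0$, and the equations [35] hold with errors at most $c$.

Let $0<h<1$. For large $m$, let $m'$ be the least integer for which

$$\sum_{t=m}^{m'-1}\big(|x_{t+1}|^2+t^{-1}\big)\ge h\log m,$$

and put

$$\tau=\frac{\log(m'/m)}{h\log m},\qquad X=\frac1{h\log m}\sum_{t=m}^{m'-1}x_{t+1}x_{t+1}^T.$$

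In what follows $o(1)$ refers to $m\to\infty$ with $h$ fixed, and the other constants do not depend on $h$. The summands defining $m'$ tend to 0, so $\tau+\operatorname{tr}X=1+o(1)$.

Since $Q_{ni}=\sum_1^nx_{ti}^2-n\bar x_{ni}^2$, Lemma 5 gives $Q_{m'i}-Q_{mi}=(hX_{ii}+o(1))\log m$. Also $\log m'=(1+h\tau)\log m$. Therefore

$$q_{m'i}=q_{mi}+h(X_{ii}-\tau q_{mi})+O(h^2)+o(1), \qquad [37]$$

and $|q_t-q_m|\le Ch+o(1)$ for $m\le t\le m'$. By [21] and $\bar x_t=x_{t+1}+A_t\bar y_t$, we also have $\sum_m^{m'-1}e_t\le(Ch+o(1))\log m$.

Take $A=\operatorname{diag}\alpha(q_m)$. By Lemma 5, $|r_t|\le(Ch+o(1))|\bar y_t|$ for $m\le t\le m'$. So [22] gives $\Xi=(X+O(h)+o(1))\,h\log m$ for the sum from $m$ to $m'-1$. The boundary terms in [24] are $o(\log m)$, again by Lemma 5. Dividing [24] by $h\log m$, we obtain

$$FX+XF^T=\tau ASA+O(h)+o(1).$$

If $h$ is small enough, [35] thus holds with errors at most $c$ for all large $m$. By [37],

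$$L(q_{m'})=L(q_m)+hD(q_m,X,\tau)+O(h^2)+o(1).$$

Hence, for small $h$ and large $m$, $L(q_m)\ge\delta$ implies $L(q_{m'})\le L(q_m)-ch/2$. In every case $L(q_t)\le L(q_m)+Ch$ for $m\le t\le m'$. Iterating the step from $m$ to $m'$ gives $\limsup L(q_n)\le\delta+2Ch$. Letting $h$ and then $\delta$ tend to 0, we get $L(q_n)\to0$. Since $q_n$ is bounded, $\alpha(q_n)\to a^*$, and Lemma 5 shows that $b_n\to b^*$.

For the rest of the proof take $A=A^*$, so that $r_n=o(|\bar y_n|)$. With $m=1$, [24] becomes $F\Xi+\Xi F^T=(ASA+o(1))\log n$. Together with [6] and [22], this proves [13].

It remains to prove [14] and [15]. Stack $\xi_n$ and $\bar x_n$ into a vector $z_n\in\mathbb R^{2d}$. Since $\bar y_n=A^{-1}(\bar x_n-\xi_n)$, [2] and [22] give

$$z_{n+1}=\Big(I-\frac{\Gamma}{n+1}\Big)z_n-\frac1{n+1}\binom{A\epsilon_{n+1}}{0}+\frac{o(|z_n|)}{n+1},\qquad \Gamma=\begin{pmatrix}AH&0\\-I&I\end{pmatrix}. \qquad [38]$$

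The eigenvalues of $\Gamma$ exceed $\frac12$. So there are numbers $\frac12<p<p'<1$ and a Euclidean norm such that $\|I-\Gamma/n\|\le1-p'/n$ for large $n$.

Let $z_n^0$ solve [38] without its last term, with $z_1^0=0$. It is a weighted sum of the $\epsilon_t$ with nonrandom weights of order $n^{-p}t^{p-1}$. Hence $E\|z_n^0\|^2=O(1/n)$, and the largest weight is $o(n^{-1/2})$. The first block $\xi_n^0$ satisfies

$$n\operatorname{Cov}\xi_n^0\to\int_0^1s^{AH-I}ASA\,s^{HA-I}\,ds=\Sigma(b^*).$$

By Lindeberg's theorem, $\sqrt n\,\xi_n^0\to N(0,\Sigma(b^*))$ in distribution. Partial summation and [17] give $z_n^0=O((n^{-1}\log\log n)^{1/2})$ a.s.

Put $\omega_n=\|z_n-z_n^0\|$. For each $\eta>0$ and all large $n$, [38] implies

$$\omega_{n+1}\le\Big(1-\frac p{n+1}\Big)\omega_n+\frac{\eta\|z_n^0\|}{n+1}.$$

Consequently,

$$\omega_n\le C_\eta n^{-p}+\eta\,n^{-p}\sum_{t<n}t^{p-1}\|z_t^0\|,$$

where $C_\eta$ is finite a.s. The coefficient of $\eta$ has expectation $O(n^{-1/2})$ and is $O((n^{-1}\log\log n)^{1/2})$ a.s. Thus $\sqrt n\,\omega_n\to0$ in probability, and $\omega_n$ obeys the bound in [15]. Since $x_{n+1}=\xi_n+o(|z_n|)$, both [14] and [15] follow. ∎

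The scheme is unchanged when a response and its two bounds are multiplied by the same positive constant. The theorems therefore also apply, in the new units, whenever their hypotheses hold after such a rescaling.

Symmetry cannot, however, simply be dropped from the uniqueness assertion of Theorem 2. Let $d=6$, and let $H$ and $S$ be the real circulant matrices with eigenvalues $1+\mathrm i\gamma k_j$ and $s_j$ for $j=0,\dots,5$, where

$$k=(0,2,-1,0,1,-2),\qquad s=(1,4,1,1,1,4).$$

Then $H+H^T=2I$, and $a=(1,\dots,1)$ is a stable solution of [10] for every $\gamma$. The map $a\mapsto(\Sigma_{ii}/a_i^2-\sigma_i^2)_i$ preserves the plane of vectors of period two. Linearizing [6] in the Fourier basis shows that, on this plane, its derivative at that solution has the eigenvalues

$$-4\qquad\text{and}\qquad-\frac13\sum_js_j\operatorname{Re}\frac{1+\mathrm i\gamma k_{j+3}}{1+\mathrm i\gamma(k_{j+3}-k_j)},$$

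with indices taken modulo 6. The second eigenvalue is $-4$ at $\gamma=0$ and tends to $\frac23$ as $\gamma\to\infty$. By homotopy invariance of the degree on a small disk, [10] has a second stable solution for some $\gamma$.

To apply the Corollary, a controller needs only crude prior bounds. By Theorem 2(a), any $l_i\le\lambda\sigma_i/(\operatorname{tr}S)^{1/2}$ and $u_i\ge2H_{ii}$ will do, and the limits do not depend on how crude they are. As in one dimension, $Q_{ni}$ grows only like $\log n$, so the gains should be expected to settle slowly; we have not determined their rate. Our proofs use the exact relations of Lemma 1 and so concern the least squares form [9]. We leave open whether the same limits hold when the slopes [8] are inserted directly into the recursion [5].

1. Lai, T. L. & Robbins, H. (1979) *Proc. Natl. Acad. Sci. USA* **76**, 3065–3067.
2. Lai, T. L. & Robbins, H. (1979) *Ann. Stat.* **7**, 1196–1221.
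3. Lai, T. L. & Robbins, H. (1981) *Z. Wahrscheinlichkeitstheorie Verw. Geb.* **56**, 329–360.
4. Lai, T. L. & Robbins, H. (1982) *Adv. Appl. Math.* **3**, 50–73.
5. Wei, C. Z. (1987) *Ann. Stat.* **15**, 1115–1130.
6. Polyak, B. T. & Juditsky, A. B. (1992) *SIAM J. Control Optim.* **30**, 838–855.
7. van Erven, T. & Koolen, W. M. (2016) "MetaGrad: Multiple learning rates in online learning," *Adv. Neural Inf. Process. Syst.* **29**.
8. Jordan, M. I., Lin, T. & Zhou, Z. (2023) "Adaptive, doubly optimal no-regret learning in strongly monotone and exp-concave games with gradient feedback," arXiv:2310.14085.
9. Anderson, T. W. & Taylor, J. B. (1976) *Econometrica* **44**, 1289–1302.
10. Åström, K. J. & Wittenmark, B. (1973) *Automatica* **9**, 185–199.
11. Cooper, W. L., Homem-de-Mello, T. & Kleywegt, A. J. (2015) *Oper. Res.* **63**, 86–103.
12. Lai, T. L. & Wei, C. Z. (1982) *Ann. Stat.* **10**, 154–166.
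13. Ljung, L. (1977) *IEEE Trans. Autom. Control* **22**, 551–575.
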